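\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\re}{Re}

\title{Well-conditioned companion matrices\\ in a finite number of operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fiedler's arrowhead companion matrix is real symmetric when it is built from points which interlace the roots. We ask whether a well-conditioned companion matrix can be built from the coefficients alone, in a number of operations independent of how close the roots are. The operations are exact arithmetic, comparisons and radicals. For arrowhead matrices and polynomials with distinct roots, this is possible if and only if the degree $n$ is at most nine. The same threshold holds for isolating the roots. For tridiagonal matrices it is possible for every complex polynomial. For fixed $\epsilon>0$, we compute in $O(n^3)$ operations a complex symmetric tridiagonal matrix with exactly the given characteristic polynomial and with eigenvector condition number at most $1+\epsilon$. This is a complex counterpart of Schmeisser's construction for real roots, and $\epsilon=0$ is impossible for $n\ge5$. The matrix is obtained as $B^TB$ with $B$ bidiagonal, and the entries of $B$ determine all roots to high relative accuracy.
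\end{abstract}

\section{Introduction and Preliminaries}\label{sec:intro}

A common way to solve a polynomial equation is to turn it into an eigenvalue problem. Let $u(x)=x^n+px^{n-1}+\cdots$, $n\ge2$, have the roots $\lambda_1,\dots,\lambda_n$. We call $A$ a \emph{companion matrix} of $u$ if $\det(xI-A)=u(x)$. The sensitivity of its eigenvalues is controlled by $\kappa(A)$, the least spectral condition number of an eigenvector matrix of $A$. We have $\kappa(A)=1$ exactly when $A$ is normal. The classical companion matrix can be very far from normal, as it is for Wilkinson's polynomial $W_n(x)=\prod_{j=1}^n(x-j)$. Fiedler found a family with free parameters.

\begin{theorem}[{\cite[Theorem 3]{Fie}}]\label{thm:fiedler}
For distinct numbers $d_1,\dots,d_{n-1}$, put
\begin{equation}\label{eq:fiedler}
\zeta_j^2=\frac{-u(d_j)}{\prod_{k\ne j}(d_j-d_k)},\qquad
A=\begin{bmatrix}\diag(d_j)&z\\ z^T&-p-\sum_j d_j\end{bmatrix},
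\end{equation}
where $z=(\zeta_1,\dots,\zeta_{n-1})^T$. Then the arrowhead matrix $A$ is a companion matrix of $u$.\footnote{Fiedler assumes $u(d_j)\neq0$. The remaining case follows by continuity.} It is real if the roots are real and the $d_j$ strictly interlace them.
\end{theorem}

Jakov\v{c}evi\'c Stor and Slapni\v{c}ar \cite{JS} based a forward stable method for real distinct roots on this matrix. It has a non-iterative step, which forms $A$ in extended precision, and an iterative step, which works in standard precision. The points $d_j$ are part of the input, and the heuristics proposed for them require the roots of a polynomial of degree $n-1$.

We ask whether the first step can be made non-iterative as a whole. \emph{Can a well-conditioned companion matrix be computed from the coefficients in a number of operations bounded in terms of the degree?} With exact arithmetic, comparisons and radicals, the answer depends on the shape of the matrix.

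\begin{enumerate}
\item For tridiagonal matrices it is yes, for every complex $u$. For fixed $\epsilon>0$, $O(n^3)$ operations give a bidiagonal $B$ such that $B^TB$ is a companion matrix with $\kappa(B^TB)\le1+\epsilon$ (Theorem \ref{thm:main}). Rounding the entries of $B$ causes only small relative changes in the roots (Theorem \ref{thm:round}).
\item For arrowhead matrices and distinct roots it is yes if and only if $n\le9$. The same holds for finding interlacing points and for isolating complex roots. For $n\ge10$, each of these problems needs the exact solution of auxiliary equations of degree at least $\lfloor n/2\rfloor$, and that degree suffices (Theorem \ref{thm:nine}).
\end{enumerate}

The closest predecessor of the first result is due to Schmeisser \cite{Sch}. For real roots, he obtained a real symmetric tridiagonal companion matrix from Euclid's algorithm applied to $u$ and $u'$. For complex roots this construction can break down, or give arbitrarily large $\kappa$ (Example \ref{ex:cubic}). Tridiagonal companion matrices always exist \cite{CJ}, but we know of no earlier finite construction, of any shape, which bounds $\kappa$ for all complex polynomials. The methods of \cite{For,BR} improve a companion matrix by iteration. The regularisation methods of \cite{BGKS,Col} perturb the matrix, and with it the spectrum.

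The closest predecessor of the second result is due to Sederberg and Chang \cite{SC}. They separate real roots by the roots of two auxiliary polynomials, whose degrees add up to at most $n-1$. The sufficiency of degree $\lfloor n/2\rfloor$ for interlacing points is essentially theirs; see also \cite{Pro} for partial localisation up to degree nine. We add the impossibility results and the complex case. The impossibility is not a direct consequence of the Abel--Ruffini theorem, since each $d_j$ may be anywhere in an open interval. Indeed, Renegar \cite{Ren} showed that, for fixed $n$, roots in the unit disc can be approximated to within $\delta$ in $O(\log\log(1/\delta))$ operations.

We use the following model. A \emph{finite algorithm} for degree $n$ is a finite computation tree over $\mathbb R$, with complex numbers stored as pairs. It may use real constants, the four arithmetic operations, sign tests, and radicals of complex numbers. An algorithm of \emph{order $\ell$} may also obtain all roots of a monic complex polynomial of degree at most $\ell$. Roots and radicals are returned in lexicographic order. Order $4$ is equivalent to radicals alone.

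All operations are exact. We do not bound the working precision that a floating-point version of our construction would need, and we do not propose it as a faster root-finder.

Section \ref{sec:alg} describes the tridiagonal construction, and Section \ref{sec:acc} analyses it. Section \ref{sec:nodes} treats the choice of the points $d_j$. Section \ref{sec:ex} gives two examples, one of them with a sharp lower bound on the number of operations.

\section{The algorithm}\label{sec:alg}

Assume for now that the roots are distinct and nonzero. We compute with polynomials modulo $u$. For such a polynomial $f$, write
\[
f_i=f(\lambda_i),\qquad \|f\|=\max_i|f_i|,\qquad
\tr f=\sum_i f_i,\qquad D_f=\diag(f_i).
\]
The values $f_i$ are unknown, but $\tr f$ can be computed from Newton's identities. For matrices, $\|\cdot\|$ is the spectral norm, and $^T$ denotes transposition without conjugation.

Schmeisser's matrix belongs to the bilinear form $\tr(fg)$. We use $\tr(wfg)$, with a weight $w$ whose values decrease steeply in a suitable order. To construct $w$, we need approximations to the Lagrange basis at the unknown roots. Lemma \ref{lem:sqrt} provides polynomials $e_j,o_j$ such that
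\begin{equation}\label{eq:eo}
|e_j(\lambda_i)-\delta_{ij}|\le\tau,\qquad
|\sigma_i\,o_j(\lambda_i)-\delta_{ij}|\le\tau\qquad(1\le i,j\le n)
\end{equation}
for some numbering of the roots and some choice of $\sigma_i$ with $\sigma_i^2=\lambda_i$. Given $0<\epsilon\le1/2$, we set
\begin{equation}\label{eq:par}
\eta=\frac{\epsilon}{300n},\qquad \tau=\frac{\eta^{n^2}}{2n}.
\end{equation}

\begin{algorithm}[ht]
\caption{}\label{alg}
$B=\mathbf{poly\_bidiag}(u,\epsilon)$

\% The roots of $u$ are distinct and nonzero. Indices $j,k$ run from $1$ to $n$.

\quad Compute $e_j,o_j$ satisfying (\ref{eq:eo}) and (\ref{eq:par}).

\% First factor of the weight.

\quad Apply Gaussian elimination with partial pivoting to $G_1=[\tr(e_jx^{k-1})]$.

\quad Renumber the pairs $(e_j,o_j)$ in pivot order, and set $a=\sum_j\eta^{nj}e_j$.

\% Second factor of the weight.

\quad Apply Gaussian elimination with partial pivoting to $G_2=[\tr(o_jax^{k})]$.

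\quad Let $\pi(j)$ be the $j$th pivot row, and set $b=\sum_j\eta^{j}e_{\pi(j)}$.

\% Moment matrices for the weight $w=(ab)^2$.

\quad $H_1=[\tr(wx^{j+k-2})]$, \ $H_2=[\tr(wx^{j+k-1})]$.

\quad Factor $H_1=R_1^TR_1$ and $H_2=R_2^TR_2$ with $R_1,R_2$ upper triangular.

\quad $B=R_2R_1^{-1}$.
\end{algorithm}

\begin{remark}\label{rem:mult}
A general $u$ is first written as a power of $x$ times a product of polynomials with distinct nonzero roots. Repeatedly splitting off $u/\gcd(u,u')$ does this in $O(n^3)$ operations. We apply Algorithm \ref{alg} to each factor and take the direct sum, with a zero block for the power of $x$.
\end{remark}

\begin{remark}
Several ingredients are classical. The passage from two Hankel matrices to a bidiagonal one underlies the qd algorithm \cite{Rut}. For real spectra, steeply graded weights give nearly diagonal Jacobi matrices, as in the Toda lattice \cite{Mos}. Partial pivoting on a Vandermonde matrix produces the Leja order \cite[Chapter 22]{Hig}. We also use splitting circles \cite{Scho} and the purification map $3y^2-2y^3$ \cite{McW}. The main point is that the Lagrange basis can be approximated in finitely many operations, even when the roots cannot be isolated.
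\end{remark}

\section{Accuracy of the algorithm}\label{sec:acc}

We first record some costs. With the fast Fourier transform, a product modulo $u$ costs $O(n\log n)$ operations. So does the coefficient vector of the linear form $g\mapsto\tr(fg)$, which is a Hankel matrix of power sums times a vector. An inverse modulo $u$ costs $O(n^2)$ by Euclid's algorithm. The coefficients of
\[
\prod_i(y-f_i)=\sum_{k=0}^nc_ky^{n-k}
\]
also cost $O(n^2)$: with $\nu=\lceil\sqrt n\,\rceil$, compute $\tr(f^jf^{k\nu})$ for $0\le j,k\le\nu$ and apply Newton's identities.

These coefficients give estimates of the values of $f$. The classical root bounds state that
\begin{equation}\label{eq:norm}
\|f\|/2\le\max_{k\ge1}|c_k|^{1/k}\le n\|f\|.
\end{equation}
Suppose also that $c_n\ne0$. Let $\log r_k$ be the slope over $[k-1,k]$ of the upper convex hull of the points $(j,\log|c_j|)$. By Ostrowski's theorem \cite{Ost},
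\begin{equation}\label{eq:ost}
\text{the $k$th largest of the $|f_i|$ lies in } [\,r_k/(2n),\ 2n\,r_k\,].
\end{equation}
Each $r_k$ is one of the numbers $|c_l/c_j|^{1/(l-j)}$, and all of them are found in $O(n^2)$ operations.

\subsection{Accuracy of the Lagrange basis}

For $S\subseteq\{1,\dots,n\}$, let $1_S$ be the polynomial with value $1$ at $\lambda_i$ for $i\in S$, and value $0$ at the other roots. The map $\phi(y)=3y^2-2y^3$ satisfies $\phi(1-y)=1-\phi(y)$. Hence
\begin{equation}\label{eq:pur}
\|e-1_S\|\le\delta\le\tfrac12\quad\Longrightarrow\quad\|\phi(e)-1_S\|\le4\delta^2.
\end{equation}

\begin{lemma}\label{lem:lag}
Let $u$ have distinct roots, and let $0<\delta\le1/4$. In $O(n^3+n^2\log n\log\log(1/\delta))$ operations one can compute $e_1,\dots,e_n$ such that $\|e_j-1_{\{j\}}\|\le\delta$ for some numbering of the roots.
\end{lemma}

\begin{proof}
Put $t=1/(20n^3)$. We maintain polynomials $e_1,\dots,e_k$ such that $\|e_j-1_{S_j}\|\le kt$ for some partition of $\{1,\dots,n\}$ into nonempty sets $S_1,\dots,S_k$. Initially $k=1$ and $e_1=1$. While $k<n$, we refine the partition in three steps.

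\emph{A polynomial which varies on some part.} Find $f\ne0$ satisfying the $k$ linear equations $\tr(e_jf)=0$. Using (\ref{eq:norm}), scale it so that $1\le\|f\|\le2n$. Then, for every $j$,
\[
\Big|\sum_{i\in S_j}f_i\Big|\le n\cdot kt\cdot2n\le0.1.
\]
We carry out the next step for each of $\pm f,\pm\mathrm if$. One of the four, again called $f$, has a value with $\re f_q\ge0.7$. The part containing $q$ then contains an index $q'$ with $\re f_{q'}\le0.1$. Put $c=40n^2$ and $g=c+f$. All values of $g$ are nonzero, and
\[
|g_q|\ge c+0.7,\qquad |g_{q'}|^2\le c^2+0.2c+4n^2<(c+0.2)^2.
\]

\emph{A separating circle.} Let $N$ be the least power of two above $Cn^3\log n$, where $C$ is a large absolute constant. Apply (\ref{eq:ost}) to $g^N$ and take $N$th roots by repeated square roots. This gives the sorted numbers $|g_i|\le42n^2$ within a factor $(2n)^{1/N}$, hence with error at most $1/(16n)$.

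Divide $[c+0.2,c+0.7]$ into $n+1$ equal intervals. One of them has none of the $n$ computed numbers in its interior. Its midpoint $\rho$ satisfies $\big||g_i|-\rho\big|\ge1/(16n)$ for all $i$. Since $\rho\le41n^2$, for large enough $C$ we obtain
\[
\|h-1_H\|\le t,\qquad\text{where}\quad h=\big(1+(g/\rho)^N\big)^{-1},\quad H=\{i:|g_i|<\rho\}.
\]
The set $H$ contains $q'$ but not $q$.

\emph{Splitting.} The polynomials $he_j$ and $(1-h)e_j$ are within $2nt$ of $1_{S_j\cap H}$ and $1_{S_j\setminus H}$. Their traces therefore give the sizes of these sets with error at most $2n^2t<1/2$. Thus we can find one of the four trials, and an index $j$, for which both sets are nonempty. Replace $e_j$ by the two polynomials $e'=\phi(he_j)$ and $e_j-e'$. By (\ref{eq:pur}), their errors are at most $16n^2t^2\le t$ and $(k+1)t$, as required.

A refinement adds just one linear equation, $\tr(e'f)=0$. A basis of the solution space can therefore be updated in $O(n^2)$ operations. The remaining work of a refinement is also $O(n^2)$, so $O(n^3)$ operations bring us to $k=n$. The errors are then at most $nt\le1/80$. We finish by applying $\phi$ to each $e_j$ a further $O(\log\log(1/\delta))$ times.
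\end{proof}

\begin{lemma}\label{lem:sqrt}
Let $u$ have distinct nonzero roots, and let $\tau$ be as in (\ref{eq:par}). Polynomials satisfying (\ref{eq:eo}) can be computed in $O(n^3+n^2\log n\log\log(1/\tau))$ operations.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:lag} with $\delta=\tau/2$ to $u(y^2)$, which has $2n$ distinct roots. For two outputs $\hat e,\hat e'$, consider the trace of $\hat e(-y)\hat e'(y)$ modulo $u(y^2)$. It is within $3n\tau<1/2$ of $1$ if they belong to opposite roots, and within $3n\tau$ of $0$ otherwise. So we can pair the outputs in $O(n^3)$ operations.

Keep one output $\hat e_j$ from each pair. Call its root $\sigma_j$, and put $\lambda_j=\sigma_j^2$. Write $2\hat e_j(y)=e_j(y^2)+y\,o_j(y^2)$. Then
\[
e_j(\lambda_i)=\hat e_j(\sigma_i)+\hat e_j(-\sigma_i),\qquad
\sigma_io_j(\lambda_i)=\hat e_j(\sigma_i)-\hat e_j(-\sigma_i),
\]
which gives (\ref{eq:eo}).
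\end{proof}

\subsection{Conditioning of $B$}

Call a vector $s$ with nonzero entries \emph{graded} if
\[
|s_i/s_j|\le9\eta\quad\text{for } i>j,\qquad
|s_i/s_j|\le9\eta^{1-n^2}\quad\text{for all } i,j.
\]
In the next lemma the error $F$ multiplies $Y$ from the left. For this reason the condition number of $Y$ plays no role.

\begin{lemma}\label{lem:qr}
Let $(I+F)Y=L\tilde R$, where $|F_{ij}|\le\tau$, $L$ is unit lower triangular with $|L_{ij}|\le1$, and $\tilde R$ is nonsingular upper triangular. If $s$ is graded, then $\diag(s)Y=QR$, where $R$ is nonsingular upper triangular, $Q^TQ=I$, and $\|Q\|^2\le1+\epsilon$.
\end{lemma}

\begin{proof}
Write $(I+F)^{-1}L=L+\Delta$. Then
\[
|\Delta_{ij}|\le\|(I+F)^{-1}-I\|_\infty\le2n\tau=\eta^{n^2}.
\]
Put $X=\diag(s)(L+\Delta)\diag(s)^{-1}$, so that $\diag(s)Y=X\diag(s)\tilde R$. Since $s$ is graded, $|X_{ij}-\delta_{ij}|\le18\eta$. With $t=\epsilon/16\le1/32$, it follows that $\|X-I\|_F\le t$ and $\|X^TX-I\|_F\le3t$.

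Let $\mathrm{up}(\cdot)$ take the upper triangle of a matrix and halve its diagonal. The map
\[
Z\mapsto\mathrm{up}(X^TX-I-Z^TZ)
\]
sends the ball $\|Z\|_F\le4t$ into itself, because $3t+16t^2\le4t$. Its Lipschitz constant there is at most $8t<1$. Its fixed point $Z$ is upper triangular and satisfies $(I+Z)^T(I+Z)=X^TX$.

Take $Q=X(I+Z)^{-1}$ and $R=(I+Z)\diag(s)\tilde R$. Then $Q^TQ=I$ and
\[
\|Q\|^2\le\Big(\frac{1+t}{1-4t}\Big)^2\le(1+6t)^2\le1+\epsilon.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $u$ be a monic complex polynomial of degree $n\ge2$, and let $0<\epsilon\le1/2$. In exact arithmetic, Algorithm \ref{alg} with Remark \ref{rem:mult} uses
\[
O\big(n^3+n^2\log n\,\log\log(4/\epsilon)\big)
\]
arithmetic operations, comparisons, and real radicals of order at most $2n$. It returns an upper bidiagonal matrix $B$ which has a factorization
\[
B=U\Sigma V^T,\qquad U^TU=V^TV=I,\qquad \|U\|^2,\|V\|^2\le1+\epsilon,
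\]
where $\Sigma$ is diagonal and $\Sigma^2=\Lambda=\diag(\lambda_i)$. In particular, $T=B^TB=V\Lambda V^{-1}$ is a complex symmetric tridiagonal companion matrix of $u$, and $\kappa(T)\le1+\epsilon$.
\end{theorem}

\begin{proof}
The conclusions pass to direct sums, and linear factors are trivial. So assume that the roots are distinct and nonzero. Number them as the algorithm does after the first elimination. Let $M=[\lambda_i^{k-1}]$ be the Vandermonde matrix, and let $\Sigma=\diag(\sigma_i)$. By (\ref{eq:eo}),
\[
G_1=(I+F_1)M,\qquad G_2=(I+F_2)D_a\Sigma M,
\]
where the entries of $F_1$ and $F_2$ have modulus at most $\tau$. Since $n\tau=\eta^{n^2}/2$, we also have
\begin{equation}\label{eq:ab}
|a_i-\eta^{ni}|\le\tfrac12\eta^{ni},\qquad |b_{\pi(i)}-\eta^i|\le\tfrac12\eta^i.
\end{equation}
The matrix $G_1$ is nonsingular, and by the first inequality so is $G_2$. Thus both eliminations succeed, with multipliers of modulus at most $1$.

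Put $\omega=ab$. By (\ref{eq:ab}), $|\omega_i/\omega_j|\le9\eta^{n(i-j)-(n-1)}$, so $(\omega_i)$ is graded. The vector $(b_{\pi(i)})$ is graded as well. Apply Lemma \ref{lem:qr} first with $Y=M$ and $s=(\omega_i)$. Then apply it with $Y=PD_a\Sigma M$, $F=PF_2P^T$ and $s=(b_{\pi(i)})$, where $P$ is the permutation matrix of the second elimination. Absorbing $P^T$ into the orthogonal factor, we get
\begin{equation}\label{eq:two}
D_\omega M=Q_1R_1',\qquad D_\omega\Sigma M=Q_2R_2',
\end{equation}
with $Q_l^TQ_l=I$, $\|Q_l\|^2\le1+\epsilon$, and $R_l'$ nonsingular upper triangular.

Now $H_1=M^TD_\omega^2M=(R_1')^TR_1'$ and $H_2=M^TD_\omega^2\Lambda M=(R_2')^TR_2'$. Hence all leading minors of $H_l$ are nonzero, and the Cholesky recurrences do not break down. They determine $R_l$ up to the signs of its rows. After changing the signs of some columns of $Q_l$, we may assume $R_l'=R_l$. From (\ref{eq:two}),
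\[
B=R_2R_1^{-1}=Q_2^T\Sigma Q_1,\qquad
B^T=Q_1^T\Sigma Q_2=R_1(M^{-1}\Lambda M)R_2^{-1}.
\]
The first formula shows that $B$ is upper triangular, and gives $U=Q_2^T$ and $V=Q_1^T$. In the second formula, $M^{-1}\Lambda M$ is the classical companion matrix, which is upper Hessenberg. So $B^T$ is upper Hessenberg, and $B$ is bidiagonal.

Finally, $\log\log(1/\tau)=O(\log n+\log\log(4/\epsilon))$, and all the work outside Lemma \ref{lem:sqrt} costs $O(n^3)$ operations.
\end{proof}

\begin{remark}
For $n\ge5$, no finite algorithm with radicals attains $\epsilon=0$, whatever the shape of the matrix. Choose roots whose real and imaginary parts are algebraically independent over the constants of the algorithm. Take the field generated by these constants, by $\mathrm i$, and by the coefficients of $u$ and their conjugates. Over it, the $\lambda_j$ and $\bar\lambda_j$ generate an extension with Galois group $\mathfrak S_n\times\mathfrak S_n$. A normal companion matrix would give $\|A\|_F^2=\sum\lambda_j\bar\lambda_j$ by radicals. The stabiliser of this sum is the diagonal subgroup, which contains no nontrivial normal subgroup of the product. The normal closure of the sum therefore has the whole non-solvable group, a contradiction.
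\end{remark}

\subsection{Accuracy of the roots}

We now round the entries of $B$. Theorem \ref{thm:main} allows the perturbation arguments for real bidiagonal matrices \cite{DK,EI} to be used with complex roots.

\begin{theorem}\label{thm:round}
Let $B$ be as in Theorem \ref{thm:main}. Obtain $\hat B$ by multiplying its entries by complex factors $1+\beta_{jk}$, where $|\beta_{jk}|\le\delta\le1/(63n)$. Then every eigenvalue of $\hat B^T\hat B$ lies in one of the discs
\[
|\mu-\lambda_i|\le63\,n\delta\,|\lambda_i|,\qquad i=1,\dots,n.
\]
A connected component formed by $k$ of these discs contains exactly $k$ eigenvalues.
\end{theorem}

\begin{proof}
Since $B$ is bidiagonal, $\hat B=D_1BD_2$ with diagonal $D_1,D_2$. Each of their diagonal entries is a product of at most $2n-1$ factors $(1+\beta_{jk})^{\pm1}$. Therefore $\|D_l^{\pm2}-I\|\le e^{4n\delta}-1\le7n\delta$. Put
\[
E_1=U^T(D_1^2-I)U,\qquad E_2=V^T(D_2^{-2}-I)V.
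\]
Then $\|E_1\|+\|E_2\|\le21n\delta$, and
\[
\hat B^T\hat B-\mu I=D_2V\,[\Lambda-\mu I+\Sigma E_1\Sigma-\mu E_2]\,V^TD_2.
\]
Let $\mu\ne0$ be an eigenvalue. Multiply the singular matrix in brackets on both sides by $S=\diag((|\lambda_i|+|\mu|)^{-1/2})$. Since $\|S\Sigma\|\le1$ and $|\mu|\,\|S\|^2\le1$, we obtain
\[
\min_i\frac{|\lambda_i-\mu|}{|\lambda_i|+|\mu|}\le21n\delta\le\frac13 .
\]
This puts $\mu$ in one of the discs. If $0$ is an eigenvalue, then $B$ is singular and some $\lambda_i$ is zero. The count follows by shrinking all $\beta_{jk}$ continuously to zero.
\end{proof}

\section{Choosing $d_j$}\label{sec:nodes}

Let $\sep(\lambda)$ be the distance from a root $\lambda$ to the nearest other root. Fix $0<\theta<1/2$ and $K>1$. We consider three problems for monic polynomials of degree $n$ with distinct roots.
\begin{itemize}
\item[(P1)] For real roots, find points $d_1,\dots,d_{n-1}$ which strictly interlace them.
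\item[(P2)] For complex roots, find $\xi_1,\dots,\xi_n$ with $|\xi_j-\lambda_j|\le\theta\sep(\lambda_j)$, for some numbering of the roots.
\item[(P3)] For complex roots, find an arrowhead companion matrix $A$ with $\kappa(A)\le K$.
\end{itemize}
A polynomial of degree $n$ can have $\lfloor n/2\rfloor$ distinct multiple roots, and no more. The next two lemmas turn these facts into a lower and an upper bound.

\subsection{Limits of finite algorithms}

\begin{lemma}\label{lem:limit}
Consider a finite algorithm of order $\ell\ge4$ whose constants lie in a field $\mathbb F\subset\mathbb R$. Run it on inputs $u_s\in\mathbb F[s,x]$, for small $s>0$. Let $g\in\mathbb F[x]$ have degree $m>\ell$, and let its Galois group contain the alternating group $\mathfrak A_m$. Then the outputs stay bounded away from the roots of $g$ as $s\to0$.
\end{lemma}

\begin{proof}
Let $\mathbb E\subset\mathbb C$ be the smallest extension of $\mathbb F$ over which all binomials, and all polynomials of degree at most $\ell$, split. It contains $\mathrm i$, and by minimality it is stable under conjugation.

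We claim that for small $s$ the algorithm follows one path, and that each computed number is a convergent Puiseux series in $s$ with coefficients in $\mathbb E$. Arithmetic, and taking real and imaginary parts, preserve such series. A real series has constant sign for small $s$. This settles the tests and the ordering of roots. A radical of a nonzero series is obtained from a radical of its leading term and the binomial series.

The roots of a monic polynomial of degree at most $\ell$ are convergent Puiseux series by the Newton--Puiseux theorem. Comparing terms of lowest order shows that the leading coefficient of a root solves a nontrivial equation of degree at most $\ell$ over $\mathbb E$. So it lies in $\mathbb E$. Subtracting the leading term and repeating treats the later coefficients. This proves the claim. Each output therefore tends to infinity or to an element of $\mathbb E$.

It remains to show that $g$ has no root in $\mathbb E$. Every element of $\mathbb E$ lies in a finite tower over $\mathbb F$ in which each step is Galois, with a group that is abelian or a subgroup of $\mathfrak S_\ell$. At each step the Galois group of $g$ is replaced by a normal subgroup, and the quotient is abelian or has order at most $\ell!$. The group $\mathfrak A_m$ is simple, non-abelian and of order greater than $\ell!$, so it maps trivially to such a quotient. Hence the Galois group contains $\mathfrak A_m$ throughout the tower, and $g$ stays irreducible.
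\end{proof}

\subsection{Equations of half the degree}

Let $\mathcal F_0(u)$ consist of $0,1,\mathrm i$ and the coefficients of $u$. Obtain $\mathcal F_{N+1}(u)$ from $\mathcal F_N(u)$ by adding all results of one of the following operations on its elements: an arithmetic operation, $z\mapsto|z|^{1/k}$ with $1\le k\le n$, or solving a monic equation of degree at most $n/2$.

\begin{lemma}\label{lem:half}
There is $N=N(n,\theta)$ with the following property. For every $u$ of degree $n$ with distinct roots, and every root $\lambda$, some $\xi\in\mathcal F_N(u)$ satisfies $|\xi-\lambda|\le\theta\sep(\lambda)$.
\end{lemma}

\begin{proof}
Otherwise, choose a counterexample $(u^{(N)},\lambda^{(N)})$ for each $N$. Pass to the ultrapower ${}^*\mathbb C$ with respect to a nonprincipal ultrafilter on $\mathbb N$. The counterexamples define a polynomial $u$ over ${}^*\mathbb C$ with distinct roots, and a root $\lambda$.

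Let $\mathbb K$ consist of the classes of sequences $\xi^{(N)}\in\mathcal F_{N_0}(u^{(N)})$, where $N_0$ is arbitrary but independent of $N$. This is a field. It contains $\mathbb Q(\mathrm i)$ and the coefficients of $u$, and it is closed under the listed operations. By construction,
\begin{equation}\label{eq:none}
|\xi-\lambda|>\theta\sep(\lambda)\qquad\text{for all }\xi\in\mathbb K.
\end{equation}
Write $y\preceq z$ if $|y|\le C|z|$ for some $C\in\mathbb N$. Write $y\prec z$ if $z\preceq y$ fails, and $y\asymp z$ if $y\preceq z\preceq y$.

\emph{Normalisation.} For $\xi\in\mathbb K$, let $m(\xi)$ be the number of roots $\mu$ with $\mu-\lambda\prec\xi-\lambda$. This count includes $\lambda$. Choose $\xi$ with the least value $m=m(\xi)$.

In the Taylor expansion $0=u(\lambda)=\sum_kc_k(\lambda-\xi)^k$, the two largest terms are nonzero and agree in modulus within a factor $n$. If their indices are $j<k$, then $\rho=|c_j/c_k|^{1/(k-j)}$ lies in $\mathbb K$, and $\rho\asymp\lambda-\xi$. After the change of variable $x\mapsto(x-\xi)/\rho$, we may assume $\xi=0$ and $\lambda\asymp1$.

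If $m=1$, then $1\preceq\sep(\lambda)$, and an element of $\mathbb Q(\mathrm i)$ close to $\lambda$ contradicts (\ref{eq:none}). So $m\ge2$. Let $r$ be the largest distance from $\lambda$ to one of the $m$ counted roots. Then $0<r\prec1$, while every other root satisfies $1\preceq\mu-\lambda$. We shall find $y\in\mathbb K$ with $y-\lambda\preceq r$. This gives $m(y)<m$, a contradiction.

\emph{A first approximation.} The set
\[
\mathcal O=\{z\in{}^*\mathbb C:|z|\le r^{-1/k}\text{ for all }k\in\mathbb N\}
\]
is a valuation ring containing $\mathbb Q$. Its maximal ideal consists of the $z$ with $|z|\le r^{1/k}$ for some $k\in\mathbb N$. Denote reduction modulo this ideal by a tilde, and let $\widetilde{\mathbb K}$ be the residue field of $\mathbb K\cap\mathcal O$.

Divide $u$ by a coefficient of largest modulus. Then $\tilde u$ is a nonzero polynomial over $\widetilde{\mathbb K}$. If $\mu\ne\lambda$ is one of the $m$ counted roots, then $(x-\lambda)(x-\mu)$ divides $u$ in $\mathcal O[x]$, and $\tilde\mu=\tilde\lambda$. Thus $\tilde\lambda$ is a multiple root of $\tilde u$. Since the characteristic is zero, the square of its minimal polynomial over $\widetilde{\mathbb K}$ divides $\tilde u$. That minimal polynomial therefore has degree at most $n/2$.

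Lift it to a monic polynomial over $\mathbb K\cap\mathcal O$. The roots of the lift lie in $\mathbb K$, and also in $\mathcal O$, which is integrally closed. One of them reduces to $\tilde\lambda$. We have found $y\in\mathbb K$ and $k\in\mathbb N$ with $|y-\lambda|\le r^{1/k}$.

\emph{Refinement.} Suppose that $y\in\mathbb K$ and that $h=y-\lambda$ satisfies $r\prec h\prec1$. Then
\[
\frac{u'(y)}{u(y)}=\sum_\mu\frac1{y-\mu}=\frac mh(1+\psi),\qquad
\psi\preceq\frac r{|h|}+|h|\prec1.
\]
Schr\"oder's step $y'=y-m\,u(y)/u'(y)$ stays in $\mathbb K$, and
\[
y'-\lambda=\frac{h\psi}{1+\psi}\preceq r+|h|^2.
\]
Starting from $|h|\le r^{1/k}$, we reach $y-\lambda\preceq r$ in at most $\lceil\log_2k\rceil$ steps.
\end{proof}

\subsection{The threshold}

\begin{theorem}\label{thm:nine}
Let $n\ge2$, $\ell\ge4$, $0<\theta<1/2$ and $K>1$. Each of the problems (P1), (P2), (P3) has a finite algorithm of order $\ell$ if and only if $\ell\ge\lfloor n/2\rfloor$. In particular, each has a finite algorithm with radicals if and only if $n\le9$.
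\end{theorem}

\begin{proof}
\emph{Necessity.} Suppose that an algorithm of order $\ell$ exists, and that $m=\ell+1\le n/2$. Choose positive numbers $\gamma_1,\dots,\gamma_m$ which are algebraically independent over its constants. Let $g=\prod_j(x-\gamma_j)$, and let $\mathbb F$ be generated by the constants and the coefficients of $g$. The Galois group of $g$ over $\mathbb F$ is $\mathfrak S_m$. For small $s>0$, the polynomial
\begin{equation}\label{eq:us}
u_s=(g^2-s^2)\prod_{j=1}^{n-2m}(x+j)
\end{equation}
has real distinct roots. Two of them, $\lambda$ and $\mu$, tend to $\gamma_1$ as $s\to0$. A solution of (P1) or (P2) must therefore contain a number tending to $\gamma_1$. This contradicts Lemma \ref{lem:limit}.

For (P3), every $v$ in the span of the eigenvectors for $\lambda$ and $\mu$ satisfies
\[
\|(A-\lambda I)v\|_2\le K|\lambda-\mu|\,\|v\|_2.
\]
Choose such a $v\neq0$ with $v_n=0$. The first $n-1$ entries of $(A-\lambda I)v$ are then $(A_{jj}-\lambda)v_j$. So some diagonal entry is within $K|\lambda-\mu|$ of $\lambda$, which again contradicts Lemma \ref{lem:limit}.

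\emph{Sufficiency.} For (P2), compute the set $\mathcal F_N(u)$ of Lemma \ref{lem:half} and test all its $n$-tuples. By the Tarski--Seidenberg theorem, the condition in (P2) can be decided by a fixed finite set of polynomial sign tests.

For (P1), solve (P2) with $\theta=1/4$, sort the real parts, and take the midpoints of neighbours.

For (P3), solve (P2) with a small $\theta$, and use Theorem \ref{thm:fiedler} with $d_j=\xi_j$, $j<n$. Put $t_j=|d_j-\lambda_j|$ and $h_{ij}=|\lambda_i-\lambda_j|$. In what follows, implied constants depend only on $n$. By (\ref{eq:fiedler}),
\[
|\zeta_j|^2=t_jh_{jn}(1+O(\theta)).
\]
If $i<n$ and $t_i=0$, the $i$th unit vector is an eigenvector for $\lambda_i$. In all other cases an eigenvector is given by $v_n=1$ and $v_j=\zeta_j/(\lambda_i-d_j)$ for $j<n$. For $i=n$, we get $|v_j|^2=O(t_j/h_{jn})=O(\theta)$. For $i<n$ and $j\ne i,n$, the inequality $h_{jn}\le h_{ij}+h_{in}$ gives
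\[
\Big|\frac{v_n}{v_i}\Big|^2=O\Big(\frac{t_i}{h_{in}}\Big)=O(\theta),\qquad
\Big|\frac{v_j}{v_i}\Big|^2=O\Big(\frac{t_it_jh_{jn}}{h_{ij}^2h_{in}}\Big)=O(\theta^2).
\]
Thus $A$ has an eigenvector matrix $I+O(\sqrt\theta)$. Hence $\kappa(A)\le K$ once $\theta$ is small in terms of $n$ and $K$.
\end{proof}

\begin{remark}
The algorithms in this proof are finite, but we claim no efficiency for them. The necessity argument also covers companion matrices returned in the form $D+yz^T$ with $D$ diagonal, as in \cite{For,BR}: choose $v$ with $z^Tv=0$.
\end{remark}

\begin{remark}
If only real radicals are allowed, as in Theorem \ref{thm:main}, all three problems are impossible for every $n\ge6$. Take $m=3$ in (\ref{eq:us}). The real series in the proof of Lemma \ref{lem:limit} now have coefficients in real radical extensions of $\mathbb F$. By the \emph{casus irreducibilis}, these contain no root of an irreducible cubic with three real roots.
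\end{remark}

\section{Examples}\label{sec:ex}

Both examples are worked out exactly. The first measures how the cost of choosing the $d_j$ grows as the roots approach each other.

\begin{example}
Let
\[
u_s=(W_5-1)^2-s^2,\qquad 0<s\le1/4.
\]
Since $W_5(3/2)$ and $W_5(7/2)$ exceed $5/4$, this polynomial has ten real distinct roots. Consider a fixed program, now with loops allowed, which has rational constants and uses radicals of bounded order. \emph{If it finds interlacing points for every $u_s$, then it takes at least $c\log\log(1/s)$ steps on $u_s$, where $c>0$ depends only on the program.} The small gaps are of order $s$, so this bound is attained by the method of \cite{Ren}. In contrast, the cost of a symmetric tridiagonal companion matrix does not depend on $s$.

To prove the bound, put $g=W_5-1$. The polynomial $g(x+3)=x^5-5x^3+4x-1$ is irreducible modulo $5$. Modulo $11$, its irreducible factors are $x+3$, $x-5$ and $x^3+2x^2+3x+3$. Its Galois group over $\mathbb Q$ thus contains a $5$-cycle and a $3$-cycle, and so contains $\mathfrak A_5$.

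Fix a halting path of $N$ steps which some $u_s$ follows. Let $X$ be the set of all $s\in(0,1/4]$ for which it is followed. One of the outputs $d$ must satisfy $u_s(d)<0$, that is, $|g(d)|<s$. Apply Lemma \ref{lem:limit} to the program cut off after $N$ steps. It shows that $X$ contains no interval $(0,s_0)$.

The set $X$ is defined by an existential formula with $O(N)$ variables, in which the polynomials have bounded degrees and bounded integer coefficients. Quantifier elimination \cite[Theorem 14.16]{BPR} describes $X$ by the signs of integer polynomials in $s$, with degrees and coefficient bit sizes $2^{O(N)}$. Hence $\inf X$ is a positive root of a nonzero polynomial of this kind. Cauchy's root bound gives $\inf X\ge2^{-2^{O(N)}}$, which is the claim.
\end{example}

\begin{example}\label{ex:cubic}
For $u=x^3-3sx-1$, Euclid's algorithm starts with
\[
u=x\,(u'/3)-(2sx+1).
\]
At $s=0$ Schmeisser's construction breaks down. For small $s\ne0$ it gives a matrix $T$ with a diagonal entry $-1/(2s)$, although the roots are close to the cube roots of unity. Thus $\kappa(T)\ge\|T\|/\max|\lambda_i|\to\infty$ as $s\to0$. The constant weight therefore fails even for well separated complex roots.

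The polynomial $x^3-s$, $s>0$, shows that square roots alone would not suffice in Theorem \ref{thm:main}. A companion matrix with $\kappa(A)\le K$ satisfies $s^{2/3}\le\|A\|_F^2\le3K^2s^{2/3}$. A finite algorithm with only square roots gives, for small $s$, Puiseux series whose exponents have powers of two as denominators. The leading exponent of $\|A\|_F^2$ then cannot be $2/3$.
\end{example}

\end{document}
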